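# Provable Localization and Repair of Patch-Based Backdoors in Arbitrary Models via Cross-Background Clipping

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pasting parts of a suspicious image onto clean backgrounds is a natural way to look for a backdoor trigger. We give a scan of this kind that is provably correct for every model, including one written by an attacker who knows the defense. Suppose that clean images have $n$ independent pixels, that one pixel changes the ground truth by at most $\theta$, and that the model has root-mean-square clean error $\varepsilon$. Given one input carrying any image-independent $k$-pixel trigger, the scan makes $\tilde O(n/\theta^4)$ forward passes and predicts with error $\varepsilon+O(k\theta)$. Both terms are necessary. It also returns a set of pixels, of expected size independent of $n$, whose replacement disables the trigger. The smoothness assumption can be replaced by the mere existence of a robust predictor, and the repair guarantee extends to Markov random fields with no mixing condition. In contrast, triggers that may depend on the whole image require $n^{\Omega(k)}$ forward passes.**

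***Index Terms*—Backdoor attacks, trigger localization, black-box repair, representation dispersion, Lipschitz filters, query complexity**

## I. Introduction

A backdoored model is accurate on ordinary inputs and obeys an attacker on inputs that carry a trigger [2]. The standard trigger is a small patch that can be stamped on any image. Such a patch does not change what the image shows, and the model is right on most clean images. A basic question is whether these two facts suffice to recover the right answer efficiently.

Existing guarantees ask for more. They need the model to be correct on masked images [8], [9], or the ground truth to have algebraic structure [11], or a number of queries exponential in the trigger size [12], [14].

Al Masba, Nishino and Liu [1] study a setting with very few resources: one poisoned input, clean backgrounds, and forward passes. They paste each window of the input onto the backgrounds and select the one whose representations have the least dispersion. They leave open adaptive attacks, scattered or randomly placed triggers, and repair.

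We solve these problems, for independent and Markov backgrounds, by changing the statistic. Our scan visits the pixels in order and measures how much each one changes the output across fresh backgrounds. It replaces the pixel with just enough probability to cap that effect. On a clean pixel, this step cannot increase the mean squared error. On a trigger pixel, it can increase the error only slightly.

The contributions are:

- **Repair for every model.** The error on triggered inputs is at most the clean error plus $O(k\theta)$, at a cost near-linear in $n$ (Theorem 1). The trigger may have any shape and location, and its effect may be targeted or untargeted.
- **Localization from one input.** The number of replaced pixels is controlled by the model's clean dispersion and does not grow with $n$ (Theorem 2).
- **Weaker assumptions.** If any predictor withstands triggers of size $K$, the scan withstands triggers of size $o(\sqrt K)$ (Theorem 3). Repair also holds for Markov random fields (Theorem 4).
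- **A separation.** Repair needs $n^{\Omega(k)}$ queries when the trigger may depend on the whole image (Theorem 5).

All guarantees are averages over the clean image beneath the trigger. They assume nothing about the architecture or the training procedure.

## II. Related Work

### A. Black-box Localization and Purification

SentiNet [3] pastes suspicious regions onto clean images, and STRIP [4] superimposes whole images. Februus [5] and TRIM [6] locate suspicious regions and purify them. These methods are validated experimentally. Hwang and Seok [7] study the query complexity of finding a working trigger in specific finite families of models.

The theorem in [1] compares the variances of the poisoned and clean training sets in a two-layer CNN. It does not concern the window that the scan returns. In general a trigger need not reduce dispersion at all: one that permutes the labels leaves the dispersion of a one-hot output unchanged.

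### B. Certified Defenses and Provable Mitigation

Randomized ablation [8] and PatchCleanser [9] certify a prediction when the model classifies masked copies of the input correctly. A malicious model can fail on such copies at no cost in clean accuracy.

Backdoors can be cryptographically undetectable [10]. Goldwasser, Shafer, Vafa and Vaikuntanathan [11] show that they can still be removed when the ground truth is close to a Fourier-heavy, linear or polynomial function. We follow their principle of placing assumptions on the ground truth and asking only for clean accuracy from the model. Feige, Mansour and Schapire [12] give robust inference at a cost that grows with the number of possible corruptions, which here is at least $\binom nk$.

### C. Lipschitz Filters and Online Tampering

The closest results are local Lipschitz filters, introduced by Jha and Raskhodnikova [13]. For $f:\{0,1\}^n\to[0,1]$, Lange, Linder, Raskhodnikova and Vasilyan [14] give query access to a nearby $\theta$-Lipschitz function using $n^{O(1/\theta)}$ queries. They show that this cost is essentially necessary for such filters. Moving the values at two neighboring points toward each other is an idea from this line of work.

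Our causal attacker is the online tampering adversary of [15], and sequential attribution of a deviation appears in [16]. Our update has the form of centered clipping [17]. Theorem 4 uses the shifted grid of [18].

### D. Positioning of This Work

To our knowledge, this is the first defense against $k$-pixel triggers that uses $\mathrm{poly}(n,k)$ queries while assuming only accuracy of the model and robustness of the ground truth. It avoids the lower bound of [14] because it controls the effect of a pixel on average over the remaining background. That is enough against an attacker who does not look ahead.

## III. Methodology

### A. Backdoor Model Specification

An image is $x=(x_1,\dots,x_n)$. Each "pixel" lies in a standard Borel space, so it may be a color, a block or a token. A clean image $Z$ has law $\mu=\mu_1\otimes\cdots\otimes\mu_n$, from which the defender can sample. Theorem 4 relaxes independence.

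The model is any measurable map $f$ into the unit ball of $\mathbb R^D$, such as a normalized embedding, a probability vector or a one-hot label. We write $|\cdot|$ for the Euclidean norm and $\operatorname{rms}(W)=(\mathbb E|W|^2)^{1/2}$. For a function $F$ of some of the pixels, $\|F\|$ is its $L^2$ norm when those pixels are clean.

**Definition 1.** A *causal $k$-trigger* turns $Z$ into an image $X$ that differs from $Z$ in at most $k$ pixels. Each $X_t$ is a function of $Z_1,\dots,Z_t$ and of a seed $\omega$ independent of $Z$.

This covers every trigger whose location and pattern are chosen independently of the image. It may be fixed or random, contiguous or scattered, and stamped or blended pixelwise. The definition also covers clean inputs. The defender's coins are independent of $(Z,\omega)$.

**Definition 2.** A bounded measurable map $h$ into $\mathbb R^D$ is *$\theta$-stable* if, for every $t$, every prefix $z_{<t}$ and all pixel values $a,b$,
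$$\|h(z_{<t},a,\cdot)-h(z_{<t},b,\cdot)\|\le\theta. \tag{1}$$

Every map that is $\theta$-Lipschitz in Hamming distance is $\theta$-stable. The ground truth $h$ is unknown to the defender and need not be learnable.

### B. Trigger Localization and Repair Algorithm

*1) Soft Mask Construction:* Given the input $x$, draw one clean reference image $x'$. The scan assigns weights $w_1,\dots,w_n\in(0,1]$ in order. Given the weights, a *masked image* $Y$ has independent pixels, with $Y_t=x_t$ with probability $w_t$ and $Y_t=x'_t$ otherwise. Averaging over the mask only, define
$$F_t(z_{>t})=\mathbb E_Y f(Y_{\le t},z_{>t}),\qquad F_0=f. \tag{2}$$

*2) Cross-Background Effect:* The effect of pixel $t$ is
$$d_t=\|F_{t-1}(x_t,\cdot)-F_{t-1}(x'_t,\cdot)\|. \tag{3}$$
The earlier mask is averaged inside the norm. Without this averaging, a parity function would give every pixel a large effect.

*3) Effect Clipping:* The *exact scan* sets $w_t=\min\{1,\theta/d_t\}$. Algorithm 1 uses an estimate of $d_t^2$ instead.

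---

**Algorithm 1** Localization and Repair via Cross-Background Clipping

**Require:** Model $f$, input $x$, threshold $\theta>0$, sample sizes $m,m'$

**Ensure:** Pixel set $B$, repaired image $Y$, prediction $\hat f$

**Step 1: Reference.** Draw $x'\sim\mu$.

**Step 2: Scan.** For $t=1,\dots,n$:

- Repeat $m$ times: draw a clean background $z=z_{>t}$ and two independent masked prefixes $y,\tilde y$ of length $t-1$, and compute
$$\xi=\big\langle f(y,x_t,z)-f(y,x'_t,z),\ f(\tilde y,x_t,z)-f(\tilde y,x'_t,z)\big\rangle.$$
- Let $q_t$ be the mean of these values, and set $w_t=\theta\big/\sqrt{\max\{\theta^2,\ q_t-\theta^2/2\}}$.

**Step 3: Localization.** Put each $t$ in $B$ independently with probability $1-w_t$. Let $Y$ equal $x'$ on $B$ and $x$ elsewhere.

**Step 4: Prediction.** Let $\hat f$ be the mean of $f$ over $m'$ independent masked images.

---

### C. Implementation Framework

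For a tolerance $\eta\in(0,1)$, we always take
$$m=\big\lceil128\,\theta^{-4}\log(32n^2/\eta^2)\big\rceil,\qquad m'=\lceil4/\eta^2\rceil. \tag{4}$$
The algorithm makes $4nm+m'$ forward passes, whatever the pixel alphabet and the dimension $D$. It uses no gradients and no labeled data.

### D. Theoretical Results

The main result says that clean accuracy carries over to triggered inputs.

**Theorem 1** (Repair)**.** *For every model $f$, every $\theta$-stable $h$ and every causal $k$-trigger, Algorithm 1 on input $X$ satisfies*
$$\operatorname{rms}\big(\hat f-h(Z)\big)\le\|f-h\|+3k\theta+\eta. \tag{5}$$

The proof is in Appendix A. The right side involves $f$ only on clean images, and the trigger may have probability zero under $\mu$.

For classification, suppose that the pixel alphabets are finite. Let $c$ be the true labeling. Let $\rho_K$ be the probability that some image within Hamming distance $K$ of $Z$ has a true label other than $c(Z)$.

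**Corollary 1** (Classification)**.** *Let $\psi$ be any classifier, $f$ its one-hot encoding, and $K\ge k\ge1$. With $\theta=(kK)^{-1/2}$, every causal $k$-trigger satisfies*
$$\Pr[\psi(Y)\ne c(Z)]\le\Pr[\psi(Z)\ne c(Z)]+\rho_K+5\sqrt{k/K}+\eta. \tag{6}$$

Thus label queries suffice against triggers whose size is a small constant fraction of the robustness radius of the true labels. The proof is in Appendix B.

The next result makes no assumption about the ground truth. Let $\sigma^2=\mathbb E|f(Z)-\mathbb Ef(Z)|^2\le1$ be the clean dispersion.

**Theorem 2** (Localization)**.** *For every $f$ and every causal $k$-trigger:*

1) *(The set is small.) $\mathbb E|B|\le k+(\sigma/\theta+3k)^2+\eta$.*
2) *(The bias is removed.) $|\mathbb Ef(Y)-\mathbb Ef(Z)|\le3k\theta+\eta$. If $X=Z$, then $Y$ has law exactly $\mu$.*
3) *(The set meets the trigger.) Suppose that $f$ is one-hot and that the trigger writes a fixed pattern on a fixed set $S$. If it raises the probability of a target label from $p_0$ to $p_1$, then*
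$$\Pr[B\cap S\ne\emptyset]\ge p_1-p_0-3k\theta-\eta.$$

Taking $\theta=\eta/k$ gives a set of $O(k^2/\eta^2)$ pixels in expectation, at any resolution. The proof is in Appendix C.

Stability may look like a special assumption. In fact, up to a quadratic loss in the trigger size, the scan succeeds whenever any defense does.

**Theorem 3** (Universality)**.** *Let $h$ be any measurable map into the unit ball, and let $k,K\ge1$. Suppose that some measurable $g$ into the unit ball satisfies $\operatorname{rms}(g(X)-h(Z))\le\rho$ for all causal $K$-triggers. With $\theta=(k^2K)^{-1/4}$, every model $f$ and every causal $k$-trigger satisfy*
$$\operatorname{rms}\big(\hat f-h(Z)\big)\le\|f-h\|+2\rho+11\,(k^2/K)^{1/4}+\eta. \tag{7}$$

The algorithm has no access to $g$, which need not be efficiently computable. The proof is in Appendix D.

Finally, place the pixels on a rectangular grid and join those at $\ell_\infty$ distance at most $r$, where $r\ge1$. Call $\mu$ a *Markov field of range $r$* if, given the pixels in any set, the connected components of its complement are independent. Such fields can have long-range order. We assume that the defender can inpaint, that is, sample from these conditional laws.

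For an integer $L>r$, choose $s$ uniformly modulo $L$. Let $\Gamma$ consist of the pixels whose row or column index is congruent to one of $s,\dots,s+r-1$. Keep the input fixed on $\Gamma$, and run Algorithm 1 with the cells of the complement as its pixels and their conditional law as the clean distribution.

**Theorem 4** (Dependent backgrounds)**.** *Let $\mu$ be a Markov field of range $r$, and let $h$ be a map into the unit ball that is $\lambda$-Lipschitz in Hamming distance. Let the trigger overwrite at most $k$ pixels, with locations and values independent of $Z$. With $\theta=L^2\lambda$, every model $f$ satisfies*
$$\operatorname{rms}\big(\hat f-h(Z)\big)\le\|f-h\|+3kL^2\lambda+2\sqrt{2kr/L}+\eta. \tag{8}$$

If $k\geq 1$ and $k^3r^2\lambda\le1$, taking $L$ of order $(r/(k\lambda^2))^{1/5}$ makes the two middle terms $O((k^3r^2\lambda)^{1/5})$. The proof is in Appendix E.

## IV. Analytical Evaluation

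We evaluate the guarantees against lower bounds. The two propositions are proved in Appendix F and the theorem in Appendix G.

### A. Sharpness of the Error Bound

**Proposition 1.** *Fix $\varepsilon$, $k$ and $\theta$ with $k\theta\le1$. Over the instances of Theorem 1 with $\|f-h\|\le\varepsilon$, every procedure has worst-case error at least $\max\{\varepsilon,k\theta/\pi\}-o(1)$ as $n\to\infty$, even with unlimited queries.*

### B. The Need for a Background Model

Clean samples from an arbitrary distribution are not enough.

**Proposition 2.** *For every procedure that uses at most $Q$ queries and clean samples, and every integer $M>Q$, there are a distribution $\mu$, a $(2/n)$-Lipschitz $h$, a model with $\|f-h\|=0$ and a fixed one-pixel trigger for which the mean squared error is at least $1-Q/M$.*

### C. Causal vs. Image-Dependent Triggers

**Theorem 5** (Separation)**.** *Let $K\ge k\ge64$ and $n\ge K^{10}$ be integers, and let $Z$ be uniform on $\{0,1\}^n$. For every randomized procedure $\mathcal A$ that makes at most $n^{k/10}$ queries, there exist*

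1) *a $(1/K)$-Lipschitz $h:\{0,1\}^n\to[0,1]$,*
2) *a model $f:\{0,1\}^n\to[0,1]$ with $\Pr[f(Z)\ne h(Z)]\le512e^{-k/8}$, and*
3) *a map $T$ that changes at most $k$ pixels,*

*such that $\Pr\big[|\mathcal A^f(T(Z))-h(Z)|\ge1/2\big]\ge2^{-12}$.*

Against causal triggers, Theorem 1 gives vanishing error for such pairs $(f,h)$ as $k$ and $K/k$ grow, using $\tilde O(nK^4)$ queries. Against unrestricted triggers, the filter of [14] succeeds with $n^{O(K)}$ queries. When $K$ is a large constant multiple of $k$, the cost of repair is therefore $\tilde O(nk^4)$ for causal triggers and $n^{\Theta(k)}$ for unrestricted ones.

### D. Comparison with Prior Backdoor Defenses

TABLE I. PROVABLE DEFENSES THAT REQUIRE ONLY CLEAN ACCURACY OF THE MODEL.

| Method | Ground truth | Triggers | Queries |
|---|---|---|---|
| Mitigation [11] | Fourier-heavy, linear or polynomial | Arbitrary | Depends on the class |
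| Lipschitz filter [14] | Scalar, $\theta$-Lipschitz on the cube | Any $k\ll1/\theta$ pixels | $n^{O(1/\theta)}$ |
| Theorem 1 | Vector-valued, $\theta$-stable, any alphabet | Causal, $k\ll1/\theta$ pixels | $\tilde O(n/\theta^4)$ |

## V. Discussion and Limitations

The results support the premise of [1] that a trigger is exposed by working on every background. They do so without variance collapse. Dispersion enters as the quantity that limits how many clean pixels are replaced.

The guarantees are not certificates for individual images. They need a sampler for a product or Markov background, which only approximates natural images. The set $B$ disables the trigger but need not equal its support. Under a product law, the Efron–Stein inequality bounds the variance of a $\theta$-stable map by $n\theta^2/2$, so Theorem 1 is informative only for $k\ll\sqrt n$. The constants in (4) are large, and we report no experiments.

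## VI. Conclusion and Future Work

For independent or Markov backgrounds, an accurate model and a robust ground truth suffice to undo small image-independent triggers efficiently, from a single input. This is impossible in general for triggers that depend on the whole image. It remains open whether the quadratic loss in Theorem 3 is necessary, what the optimal query complexity in Theorem 1 is, and which other generative models permit efficient repair.

## Appendix

We use Hoeffding's inequality [19] in the following form. The mean of $m$ independent variables in an interval of length $\ell$ exceeds its expectation by $s$ with probability at most $e^{-2ms^2/\ell^2}$. The same holds for sampling without replacement.

### A. Proof of Theorem 1

**Sampling error.** The two prefixes in Step 2 are independent, so $\mathbb E\xi=d_t^2$, conditionally on the input, the reference and the earlier steps. Since $|\xi|\le4$,
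$$\Pr\big[|q_t-d_t^2|>\theta^2/2\big]\le2e^{-m\theta^4/128}.$$
Define the *ideal run* by projecting each $q_t$ onto $[d_t^2-\theta^2/2,\ d_t^2+\theta^2/2]$ before computing $w_t$. By (4), the ideal and actual runs coincide except with probability
$$\delta\le\eta^2/(16n). \tag{9}$$
In the ideal run, $d_t^2-\theta^2\le q_t-\theta^2/2\le d_t^2$. Hence
$$w_td_t\le\sqrt2\,\theta,\qquad\text{and}\qquad w_t<1\ \Longrightarrow\ w_td_t\ge\theta. \tag{10}$$
We analyze the ideal run until the last paragraph of the proof.

**One step.** Let $X'$ be the reference image. Let $\mathcal H_t$ be generated by $\omega$, $Z_{\le t}$, $X'_{\le t}$ and the coins of the first $t$ iterations. Condition on $\mathcal H_{t-1}$ and on the coins of iteration $t$. Then $Z_t$ and $X'_t$ are independent with law $\mu_t$.

Let $w(a,b)$ be the weight that would be chosen if $(x_t,x'_t)=(a,b)$. Exchanging $a$ and $b$ negates both arguments of the inner product $\xi$ and leaves $d_t$ unchanged. So $w(a,b)=w(b,a)$. Put
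$$G(a)=F_{t-1}(a,\cdot),\qquad H(a)=h(Z_{<t},a,\cdot),$$
$$U(a,b)=G(b)+w(a,b)\big(G(a)-G(b)\big).$$
By (2), $F_t=U(X_t,X'_t)$. By (10), every $U(a,b)$ is within $\sqrt2\,\theta$ of $G(b)$, so
$$\|U(a,b)-U(a',b)\|\le\kappa:=2\sqrt2\,\theta. \tag{11}$$

Write $\Delta=G(a)-G(b)$, $d=\|\Delta\|$, $w=w(a,b)$ and $p=1-w$. Then $U(a,b)=G(a)-p\Delta$ and $U(b,a)=G(b)+p\Delta$. Expanding the squares gives
$$\begin{aligned}&\|U(a,b)-H(a)\|^2+\|U(b,a)-H(b)\|^2\\&\quad=\|G(a)-H(a)\|^2+\|G(b)-H(b)\|^2-2p\big(wd^2-\langle\Delta,H(a)-H(b)\rangle\big).\end{aligned}\tag{12}$$
If $p>0$, the last bracket is at least $d(wd-\theta)\ge0$, by (1) and (10). If in addition $h$ is constant, the bracket equals $wd^2\ge\theta^2$.

Define
$$e_t=\|F_t-h(Z_{\le t},\cdot)\|,\qquad \bar e_t=\|U(Z_t,X'_t)-H(Z_t)\|.$$
Thus $\bar e_t$ is the error if the attacker leaves pixel $t$ alone. Integrate (12) over independent $a,b\sim\mu_t$. The two terms on the left have equal integrals, and $\int\|G(a)-H(a)\|^2d\mu_t(a)=e_{t-1}^2$. Therefore
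$$\mathbb E[\bar e_t^{\,2}\mid\mathcal H_{t-1}]\le e_{t-1}^2-u_t. \tag{13}$$
Here $u_t=0$ in general. When $h$ is constant, we may take $u_t=\theta^2\,\mathbb E[1-w(Z_t,X'_t)\mid\mathcal H_{t-1}]$.

**Summing the steps.** Let $N_t$ count the indices $s\le t$ with $X_s\ne Z_s$, and put $\beta_t=\kappa(k-N_t)\ge0$. By causality, $\beta_t$ is $\mathcal H_t$-measurable. By (11),
$$e_t+\beta_t\le\bar e_t+\beta_{t-1}.$$
Jensen's inequality and (13) give $\mathbb E[\bar e_t\mid\mathcal H_{t-1}]\le e_{t-1}$. Hence
$$\mathbb E\big[(e_t+\beta_t)^2\mid\mathcal H_{t-1}\big]\le(e_{t-1}+\beta_{t-1})^2-u_t.$$
Summing over $t$ yields
$$\mathbb E|F_n-h(Z)|^2+\sum_{t=1}^n\mathbb Eu_t\le\big(\|f-h\|+\kappa k\big)^2. \tag{14}$$

By (9), the actual and ideal values of $F_n$ differ by at most $2\sqrt\delta\le\eta/2$ in root mean square. Step 4 adds at most $1/\sqrt{m'}\le\eta/2$. Since $\kappa\le3\theta$, (5) follows. □

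### B. Proof of Corollary 1

Let $\alpha=\sqrt{k/K}=k\theta$. We may assume $\alpha\le1/5$. Let $R(x)$ be the Hamming distance from $x$ to the nearest image with a different true label. Let $\mathbf e_j$ denote the one-hot vector of label $j$, and put
$$g(x)=\min\{1,(R(x)-1)/K\}\,\mathbf e_{c(x)}.$$
For neighbors with the same label, $R$ differs by at most one. For neighbors with different labels, $g$ vanishes at both. So $g$ is $(1/K)$-Lipschitz, and $h=g/\alpha$ is $\theta$-stable.

Apply (14) with $\kappa k=2\sqrt2\,\alpha$ and $\|f-h\|\le1+1/\alpha$. Expand both sides, cancel $\|h\|^2$, and use $\|f\|=1$ and $\mathbb E|F_n|^2\ge0$. This gives
$$\mathbb E\langle F_n,g(Z)\rangle\ge\mathbb E\langle f(Z),g(Z)\rangle-\frac\alpha2\big(1+4\sqrt2(1+\alpha)+8\alpha^2\big).$$
The subtracted term is at most $5\alpha$. Also $\mathbb E\langle f(Z),g(Z)\rangle\ge\Pr[\psi(Z)=c(Z)]-\rho_K$. Since $F_n$ has nonnegative entries, the ideal run satisfies
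$$\Pr[\psi(Y)=c(Z)]=\mathbb E\langle F_n,\mathbf e_{c(Z)}\rangle\ge\mathbb E\langle F_n,g(Z)\rangle.$$
Passing to the actual run costs at most $\delta\le\eta$. □

### C. Proof of Theorem 2

**Size.** Apply (14) with the constant $h=\mathbb Ef(Z)$. It gives
$$\theta^2\sum_t\mathbb E[1-w(Z_t,X'_t)]\le(\sigma+3k\theta)^2.$$
The weight $w_t$ differs from $w(Z_t,X'_t)$ for at most $k$ indices. Passing to the actual run adds at most $n\delta\le\eta$. This proves part 1.

**Bias.** Let $M_t$ be the mean of $F_t$ over its remaining pixels, and let $\bar M_t$ be the corresponding mean of $U(Z_t,X'_t)$. Since $U(a,b)+U(b,a)=G(a)+G(b)$, we have $\mathbb E[\bar M_t\mid\mathcal H_{t-1}]=M_{t-1}$. By (11), $|M_t-\bar M_t|\le\kappa\mathbf 1\{X_t\ne Z_t\}$. Hence $|\mathbb EF_n-\mathbb Ef(Z)|\le\kappa k$. Passing to the actual run adds at most $2\delta\le\eta$.

**Law of the untouched pixels.** Suppose that $X=Z$ outside a fixed set $S$. For bounded measurable $\varphi_t$,
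$$\mathbb E\prod_{t\notin S}\varphi_t(Y_t)=\mathbb E\prod_{t\notin S}\big(w_t\varphi_t(Z_t)+(1-w_t)\varphi_t(X'_t)\big).$$
Factor $t$ is $\mathcal H_t$-measurable. The weight is symmetric in the actual run too, so this factor has conditional mean $\int\varphi_t\,d\mu_t$ given $\mathcal H_{t-1}$. Removing the factors from last to first shows that $Y$ has the clean product law outside $S$. The case $S=\emptyset$ completes part 2.

**Meeting the trigger.** Let $Y^*$ be $Y$ with the trigger written again on $S$. By the previous paragraph, $Y^*$ has the law of $X$, so it receives the target label with probability $p_1$. By part 2, $Y$ receives that label with probability at most $p_0+3k\theta+\eta$. Finally, $Y=Y^*$ whenever $B\cap S=\emptyset$. □

### D. Proof of Theorem 3

We use the scan to build a stable approximation of $h$. Run the exact scan on the model $g$ with threshold $\tau=\theta/2$. Let $\tilde h(z)=\mathbb Eg(Y)$ on input $z$, averaging over the reference and the mask.

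**The map $\tilde h$ is close to $h$.** The exact weights are symmetric and satisfy (10) with $\tau$ in place of $\theta$. So (14) applies to a clean input, with $k=0$ and the constant zero as ground truth. It gives $\mathbb E|B|\le\tau^{-2}=4/\theta^2$.

Let $Y^K$ be the image obtained by making only the first $K$ replacements. This is a causal $K$-trigger whose seed consists of the reference and the mask coins. By Markov's inequality, $\Pr[Y\ne Y^K]\le4/(\theta^2K)$. By Jensen's inequality,
$$\|\tilde h-h\|\le\operatorname{rms}\big(g(Y)-h(Z)\big)\le\rho+\frac4{\theta\sqrt K}. \tag{15}$$

**The map $\tilde h$ is $\theta$-stable.** Let $P$ be the projection onto the ball of radius $\tau$ in $L^2$, and let $J=2P-I$. A projection onto a closed convex set satisfies $\|Pu-Pv\|^2\le\langle Pu-Pv,u-v\rangle$. Expanding the square then gives $\|Ju-Jv\|\le\|u-v\|$.

With $A=(G(a)+G(b))/2$, the exact scan has
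$$U(a,b)=A+\tfrac12J\Delta,\qquad U(b,a)=A-\tfrac12J\Delta.$$
Mark a second state by a star. The parallelogram identity gives
$$\begin{aligned}\|U(a,b)-U^*(a,b)\|^2+\|U(b,a)-U^*(b,a)\|^2&=2\|A-A^*\|^2+\tfrac12\|J\Delta-J\Delta^*\|^2\\&\le2\|A-A^*\|^2+\tfrac12\|\Delta-\Delta^*\|^2\\&=\|G(a)-G^*(a)\|^2+\|G(b)-G^*(b)\|^2.\end{aligned}$$
Integrating over $a,b$ shows that a step with a shared clean pixel and a shared reference pixel does not increase the mean squared distance between two states.

Now fix $t$, $z_{<t}$ and two pixel values $a,a'$. Run the scan on $(z_{<t},a,Z_{>t})$ and on $(z_{<t},a',Z_{>t})$ with the same reference. After step $t$, both states are within $\tau$ of $F_{t-1}(X'_t,\cdot)$, so they are within $\theta$ of each other. The final outputs therefore differ by at most $\theta$ in root mean square. Averaging over the reference and applying Jensen's inequality proves (1) for $\tilde h$.

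Apply Theorem 1 to $\tilde h$ and use (15) twice. The error is at most
$$\|f-h\|+2\rho+\frac8{\theta\sqrt K}+3k\theta+\eta,$$
which is (7) for the stated $\theta$. □

### E. Proof of Theorem 4

Each pixel lies in $\Gamma$ with probability at most $2r/L$. So the trigger meets $\Gamma$ with probability at most $2kr/L$. The error on this event is at most $2$, whatever the sampler returns. Its contribution in root mean square is at most $2\sqrt{2kr/L}$.

Now fix a trigger and a shift for which the trigger misses $\Gamma$. These choices are independent of $Z$. Condition also on $Z_\Gamma=X_\Gamma$. Distinct cells are at distance greater than $r$, so they are independent. Each has at most $L^2$ pixels, so $h$ is $\theta$-stable as a function of the cells. The trigger is a causal $k$-trigger on the cells.

Theorem 1 bounds the conditional error by $\varepsilon(Z_\Gamma)+3k\theta+\eta$, where $\varepsilon(Z_\Gamma)^2=\mathbb E[|f(Z)-h(Z)|^2\mid Z_\Gamma]$. Since $\mathbb E\,\varepsilon(Z_\Gamma)^2=\|f-h\|^2$, Minkowski's inequality gives (8). □

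### F. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The model $f=0$ is consistent with both constant ground truths $\pm\varepsilon$. This gives the bound $\varepsilon$.

For the other bound, take uniform bits and $f(x)=h(x)=\exp(i\theta\sum_tx_t)\in\mathbb C=\mathbb R^2$. Consider two triggers, which write all zeros or all ones on a uniformly random $k$-set $S$. In both cases, the number $N$ of changed pixels is $\mathrm{Bin}(k,1/2)$ and independent of $X$. Moreover $h(Z)=h(X)e^{\pm i\theta N}$, with opposite signs for the two triggers.

Each law of $X$ has $\chi^2$-divergence $\mathbb E2^{|S\cap S'|}-1=o(1)$ from the uniform law, where $S'$ is an independent copy of $S$. We may assume that the output $v$ lies in the unit disc. We have
$$|v-h(X)e^{i\theta N}|^2+|v-h(X)e^{-i\theta N}|^2\ge2\sin^2(\theta N).$$
So one of the two mean squared errors is at least $\mathbb E\sin^2(\theta N)-o(1)\ge(k\theta/\pi)^2-o(1)$. □

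*Proof of Proposition 2.* Draw $a^1,\dots,a^M$ uniformly from $[0,1]^n$, with independent random signs $s_j$. Let $\mu$ be uniform on these points. Almost surely they are pairwise at Hamming distance $n$, so
$$h(x)=\sum_js_j\big(1-2d_H(x,a^j)/n\big)_+$$
is $(2/n)$-Lipschitz. Let $f=h$ on the $M$ points and $f=0$ elsewhere. The trigger sets the first pixel to zero.

With probability at least $1-Q/M$, no clean sample equals $Z$. On that event, the procedure almost surely never queries $Z$, and its output is independent of the sign $h(Z)$. The mean squared error, averaged over the construction, is therefore at least $1-Q/M$. □

### G. Proof of Theorem 5

The construction uses random anchors, in the spirit of [14] and [20]. Let $Q=n^{k/10}$, $\gamma=1/(16K)$ and $R=\lfloor(1/2-\gamma)n\rfloor$. The assumptions give $n\ge2^{60}$ and $\sqrt n/\log n\ge n^{2/5}\ge64K^3$. Consequently,
$$\gamma\sqrt n\ge3K,\qquad e^{-\gamma^2\sqrt n/2}\le n^{-k/8},\qquad Q\,2^kn^{-k/8}\le1/8. \tag{16}$$

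**Balls and shells.** The *ball* of a point consists of the points at distance at most $R$ from it. Its *shell* consists of those at distance in $(R-2K,R-K]$. Let $V$ and $V'$ be their measures, and put $b_i=2^{-n}\binom ni$.

The ratio $b_{i-1}/b_i=i/(n-i+1)$ is at most $1-2\gamma$ for $i\le R$. So $V\le8Kb_R$. For $R-2K<i\le R$, we have $i\ge(1/2-2\gamma)n+1$, so the ratio is at least $1-8\gamma=1-1/(2K)$. Hence
$$V'\ge K\big(1-1/(2K)\big)^{2K}b_R\ge Kb_R/4\ge V/32.$$
Hoeffding's inequality gives $V\le e^{-2\gamma^2n}\le n^{-k/8}$. With $M=\lfloor1/(8V)\rfloor$, we obtain
$$MV\le1/8,\qquad QV\le1/8,\qquad MV'\ge2^{-9}. \tag{17}$$

**The instance.** For each $j\le M$, independently draw a uniform anchor $a^j$, a uniform $k$-set $S_j$ and a uniform key $v_j\in\{0,1\}^{S_j}$. Say that $x$ *carries* key $j$ if it disagrees with $v_j$ in at most $k/4$ positions. Define
$$h_j(x)=\min\{1,(R-d_H(x,a^j))_+/K\},\qquad h=\max_jh_j.$$
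The map $h$ is $(1/K)$-Lipschitz. Let $f(x)$ be the maximum of $h_j(x)$ over the keys that $x$ does not carry, or zero if there are none. If $z$ lies in shell $j$ and in no other ball, let $T(z)$ be $z$ with $v_j$ written on $S_j$. Otherwise let $T(z)=z$.

Averaged over the construction,
$$\Pr[f(Z)\ne h(Z)]\le MVe^{-k/8}\le e^{-k/8}/8. \tag{18}$$
Let $f_{-j}$ be the model built without anchor $j$. Let $p$ be the probability that $\mathcal A^{f_{-j}}$ outputs at least $1/2$ on an independent uniform input. By symmetry, $p$ does not depend on $j$.

**Case $p\ge1/2$.** The run $\mathcal A^{f_{-1}}(Z)$ is independent of $a^1$. It queries ball $1$ with probability at most $QV\le1/8$. The image $Z$ lies in some ball with probability at most $1/8$. Outside these two events, $T(Z)=Z$, $h(Z)=0$, and the run agrees with $\mathcal A^f(T(Z))$. So the error is at least $1/2$ with probability at least $1/4$.

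**Case $p<1/2$.** Fix $j$ and condition on $Z$ lying in shell $j$. Let $W$ be $Z$ with key $j$ written, and let $E=Z\oplus a^j$. Then $W$ is uniform, and $W$, $S_j$, $E$ and $f_{-j}$ are independent. Given its Hamming weight $|E|$, the string $E$ is uniform.

The run $\mathcal A^{f_{-j}}(W)$ is thus independent of $(S_j,E)$. Fix this run and one of its queries $y$, and put $\ell=d_H(y,W)$. We have $f(y)=f_{-j}(y)$ unless $y$ lies in ball $j$ and does not carry key $j$.

- Suppose $\ell\le\sqrt n$. If $y$ does not carry the key, then $S_j$ contains more than $k/4$ of the positions where $y$ and $W$ differ. This has probability at most $2^k(\ell/n)^{k/4}\le2^kn^{-k/8}$.
- Suppose $\ell>\sqrt n$. Let $N$ count the ones of $E$ among those positions. Given $|E|$, it is hypergeometric with mean at most $(1/2-\gamma)\ell$. Since $d_H(W,Z)\le k\le K$,
$$d_H(y,a^j)\ge|E|+\ell-2N-k>R+\ell-2N-3K.$$
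If $y$ lies in the ball, $N$ must exceed its mean by at least $\gamma\ell-3K/2\ge\gamma\ell/2$. This has probability at most $e^{-\gamma^2\ell/2}\le n^{-k/8}$.

By (16), the runs with $f$ and $f_{-j}$ differ with probability at most $1/8$. The image $Z$ lies in another ball with probability at most $1/8$. So, with conditional probability at least $1/4$, the image $Z$ lies in no other ball, $T(Z)=W$, $h(Z)=1$, and the output is below $1/2$. These events are disjoint for different $j$. By (17), their total probability is at least $MV'/4\ge2^{-11}$.

**Fixing the instance.** In both cases, the failure probability averaged over the construction is at least $2^{-11}$. By (18) and Markov's inequality, the instances with $\Pr[f(Z)\ne h(Z)]>512e^{-k/8}$ have total probability at most $2^{-12}$. Some remaining instance therefore has failure probability at least $2^{-12}$. □
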